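# The Best Randomized Feedback Graph for PUE Attacks: A Tight Doubly Logarithmic Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

A primary user emulation (PUE) attacker cannot observe the channel it attacks. Dabaghchian et al. showed that by observing one other channel uniformly at random, it obtains regret $O(\sqrt{KT\ln K})$ on $K$ channels over $T$ slots. They also proved a lower bound of $\Omega(\sqrt{KT})$. We determine how much can be gained by choosing a different randomized feedback graph. We consider all graphs without self-loops whose law is fixed over time and which reveal at most $m$ channels per slot. For oblivious rewards and a known horizon $T\ge (K/m)^3\ln K$, the best graph has minimax regret
$$\Theta\Big(\sqrt{\tfrac Km\,T\,\ln\big(2m\lceil\log_2K\rceil\big)}\Big).$$
For $m=1$ and large $K$ this is $\Theta(\sqrt{KT\ln\ln K})$. Thus the uniform graph can be improved, but no such graph attains the bandit rate $\sqrt{KT}$. The improvement disappears if rewards may react to past attacks: for $T\ge K^3\ln K$, every such graph has minimax pseudo-regret $\Omega(\sqrt{(K/m)T\ln K})$.

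## I. Introduction

In a cognitive radio network, a secondary user (SU) transmits only after sensing that the primary user is absent. A PUE attacker imitates the primary signal during sensing. The attacked channel then stays silent whether or not an SU wanted it, so the attacker must learn by listening elsewhere.

Dabaghchian, Alipour-Fanid, Zeng, Wang and Auer [1] model this attack-but-observe-another scheme by a randomized feedback graph. Their algorithm, PROLA, observes $m$ of the unattacked channels uniformly at random. For $m=1$, their upper and lower bounds differ by a factor $\sqrt{\ln K}$. For ordinary bandits, the same factor can be removed by a better algorithm [2].

In this application the attacker chooses the law of the graph as well as the learning algorithm. We therefore ask for the smallest regret over both choices. Our contributions are the following.

- **A better graph and algorithm.** We construct a multiscale graph with minimax regret $O(\sqrt{(K/m)T\ln(2m\lceil\log_2K\rceil)})$, for oblivious rewards and $T\ge(K/m)^3\ln K$.
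- **A matching lower bound.** Over the same horizons, no graph with a fixed law, no self-loops and at most $m$ observations does better by more than a constant factor. The uniform graph forces regret $\Omega(\sqrt{(K/m)T\ln K})$ on every algorithm.
- **A separation for reactive SUs.** If rewards may depend on past attacks and $T\ge K^3\ln K$, every such graph forces pseudo-regret $\Omega(\sqrt{(K/m)T\ln K})$. In this setting the rate stated in [1] is optimal.

The doubly logarithmic factor arises as follows for $m=1$. To observe a promising channel often, the attacker must attack another good channel that has a heavy edge to it. The environment chooses how sparse the good channels are. There are about $\ln K$ scales of sparsity, so some scale receives only about a $1/\ln K$ share of the edge weight. We show that the squared regret grows by the logarithm of this loss.

Section II reviews earlier work and Section III defines the problem. Section IV presents the strategy, proves its guarantee and states the lower bounds. Section V compares the rates, and Section VI concludes. The lower bounds are proved in the Appendix.

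## II. Related Work

### A. PUE Attacks and Side Observations

The closest work is [1], from which we take the model. Avner et al. [3] and Seldin et al. [4] let the learner select its observations freely in each round, and [4] proves an $\Omega(\sqrt{KT/m})$ lower bound. In a randomized feedback graph, the learner can steer its observations only through the action it plays.

### B. Feedback Graphs

Feedback graphs were introduced by Mannor and Shamir [5]. Alon et al. [6] treat graphs without self-loops. Our Lemma 1 uses their variance bound in the same way as [1]. Esposito et al. [7] give bounds for stochastic graphs that are worst-case tight up to polylogarithmic factors, a precision that does not separate the rates considered here.

Eldowa et al. [8] and Chen et al. [9] study the logarithmic factors for deterministic graphs. In particular, [9] obtains $\Theta(\sqrt{(K/m)T\ln(m+1)})$ for disjoint cliques of size $m$ with self-loops, which anticipates our dependence on $m$. We are not aware of an earlier result that determines the optimum over randomized graphs.

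Our graph adapts Kleinberg's hierarchical small-world distribution [10]. The algorithm plays the gradient of a potential, as in [11], and uses a hybrid regularizer, as in [12]. Its random initial scores are in the spirit of perturbed-leader methods [13].

### C. Adaptive Opponents

Adaptive SUs are examined by simulation in [1]. Bacchiocchi et al. [14] prove a high-probability bandit lower bound by withdrawing an arm's bonus after a prescribed number of plays. We use this device inside a multistage construction to bound pseudo-regret.

## III. System Model and Problem Formulation

### A. Secondary Users

There are $K\ge2$ channels, indexed by $[K]=\{1,\dots,K\}$. An attack on channel $i$ in slot $t$ earns $x_t(i)\in[0,1]$. Our lower bounds use only the values $0$ and $1$, which indicate the absence or presence of an SU. The number of SUs is unrestricted.

The environment is *oblivious* if all rewards are fixed in advance. It is *reactive* if the law of $x_t$ may depend on the attacks made before slot $t$.

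### B. Attacker

Fix an integer $1\le m\le K-1$. A *graph* $\mathcal G$ assigns to each channel $j$ a distribution over subsets of $[K]\setminus\{j\}$ of size at most $m$. It may depend on $K$, $m$ and $T$, but it is the same in every slot. The attacker knows $\mathcal G$ and $T$.

In slot $t$ the attacker chooses a channel $I_t$. A set $O_t$ is then drawn afresh from the distribution assigned to $I_t$. The attacker sees $O_t$ and the rewards on it.

Write $P_{ji}=\Pr(i\in O_t\mid I_t=j)$. Then
$$0\le P_{ji}\le1,\qquad P_{jj}=0,\qquad \sum_iP_{ji}\le m. \tag{1}$$
Every such matrix comes from a graph. Place intervals of lengths $P_{j1},\dots,P_{jK}$ consecutively in $[0,m)$, and observe those hit by $U,U+1,\dots,U+m-1$, where $U$ is uniform on $[0,1)$. The *uniform graph* of [1] has $P_{ji}=m/(K-1)$ for $i\ne j$.

### C. Problem Formulation

The regret of a policy is
$$R=\max_i\ \mathbf E\sum_{t=1}^T\big(x_t(i)-x_t(I_t)\big).$$
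For oblivious rewards this is the regret of [1]. For reactive rewards it is usually called pseudo-regret. Let $R^*(\mathcal G,T)$ and $R^*_{\rm re}(\mathcal G,T)$ be its minimax values in these two cases.

We write $c$ and $C$ for positive absolute constants. "Large $K$" means $K\ge K_0$ for an absolute constant $K_0$.

**Table I. Main notation**

| Symbol | Meaning |
|---|---|
| $V$ | $K/m$ |
| $H$ | $\lceil\log_2K\rceil$ |
| $L$ | $2mH$ |
| $s$ | $\sqrt{VT}$ |
| $w_t$ | distribution of $I_t$ given the past |
| $q_t(i)$ | observation probability $\sum_jw_t(j)P_{ji}$ |
| $\hat x_t(i)$ | unbiased estimate $x_t(i)\mathbf 1\{i\in O_t\}/q_t(i)$ |

When the slot is clear, we write $w_i$ and $q_i$ for $w_t(i)$ and $q_t(i)$, and similarly for other vectors.

## IV. Online Learning-Based Attacking Strategy

### A. A Baseline Strategy

We need a version of PROLA with a prior. Its rate of uniform attacks must be small: the value $1/2$ in Corollary 2 of the arXiv version of [1] gives linear regret when one channel always pays $1$ and the others pay $0$. We therefore include the short proof.

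**Lemma 1.** *Suppose $P_{ji}\ge1/(2V)$ for all $j\ne i$. For every positive probability vector $\nu$ and every $\beta>0$, there is a policy whose expected regret against each channel $i$, over at most $T$ slots, is at most*
$$\beta^{-1}\ln(1/\nu_i)+8\beta VT.$$
*This also holds in reactive environments.*

*Proof.* The claim is trivial if $\beta>1/(8V)$. Otherwise put $\kappa=4\beta V\le1/2$, and let
$$p_t(i)\propto\nu_i\exp\Big(\beta\sum_{r<t}\hat x_r(i)\Big),\qquad w_t(i)=(1-\kappa)p_t(i)+\kappa/K.$$
Then $q_i\ge(1-w_i)/(2V)\ge(1-p_i)/(4V)+\beta$, so $\beta\hat x_i\le1$. Apply $e^u\le1+u+u^2$ to $u=\beta(\hat x_i-p\cdot\hat x)\le1$. Since $\hat x\ge0$, we obtain
$$\frac1\beta\ln\sum_ip_ie^{\beta\hat x_i}\le p\cdot\hat x+\beta\sum_ip_i(1-p_i)\hat x_i^2 .$$
The last term has conditional expectation at most $4\beta V$. Summed over slots, the left side is at least $\sum_t\hat x_t(i)-\beta^{-1}\ln(1/\nu_i)$. Take expectations and add the mixing cost $\kappa T$. ∎

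With a uniform prior and the best $\beta$, every graph covered by Lemma 1 satisfies
$$R^*(\mathcal G,T)\le R^*_{\rm re}(\mathcal G,T)\le6\sqrt{VT\ln K}. \tag{2}$$

### B. The Dyadic Graph and the MOLA Learning Algorithm

For $0\le k\le H$, let
$$B_k(i)=\{j\in[K]:\lceil j/2^k\rceil=\lceil i/2^k\rceil\}.$$
For $j\ne i$, let $d(i,j)=2^k$, where $k$ is the least index with $j\in B_k(i)$. The *dyadic graph* $\mathcal G_{\rm dy}$ has
$$P_{ji}=\frac{m}{2K}+\frac1{H\,d(i,j)}\qquad(i\ne j).$$
At most $2^{k-1}$ channels lie at distance $2^k$ from $j$. Each row therefore sums to at most $m/2+1/2$, and (1) holds.

The algorithm has three ingredients.

1. A small share of each channel's probability is passed to good channels near it. Attacking them reveals that channel.
2. Small probabilities are updated with a fast learning rate, and large ones with a slow rate.
3. A sparse random set of channels receives a head start. This makes it unlikely that noise alone brings a given channel near the lead.

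The parameters are
$$\gamma=H^{-6},\quad \Gamma=H^5s,\quad \eta=\frac Hs,\quad \eta_0=\frac{\sqrt{\ln L}}s,\quad a=L^{-18},\quad \theta=160\,s\sqrt{\ln L}.$$

For a score vector $z\in\mathbb R^K$, define
$$Y_i(z)=(1-\gamma)z_i+\frac{\gamma\Gamma}{H}\sum_{k=1}^H\ln\sum_{j\in B_k(i)}e^{z_j/\Gamma}.$$
The *Gibbs distribution* on a block has weights proportional to $e^{z_j/\Gamma}$. Let $\pi_i(z)$ be the average of the Gibbs distributions on $B_1(i),\dots,B_H(i)$.

Define $g$ and $f$ on $[0,1]$ by $g(0)=g'(0)=0$ and
$$g''(u)=\frac1{a+\min(u,1-u)},\qquad f(u)=\frac{u\ln u}{\eta}+\frac{g(u)}{\eta_0}.$$
Finally, put
$$F(y)=\max_{p}\Big\{p\cdot y-\sum_if(p_i)\Big\},\qquad \Phi(z)=F(Y(z)),$$
where $p$ ranges over probability vectors. Let $p(z)$ be the maximizer for $y=Y(z)$.

---

**Algorithm 1: MOLA, Multiscale Observation Learning Algorithm**

**Initialization:** Draw independent $\xi_i\sim{\rm Bernoulli}(L^{-9})$ and set $z_1(i)=\theta\xi_i$.

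**Phase 1.** For $t=1,\dots,T$:

1. If the two largest entries of $z_t$ differ by more than $\Gamma$, go to Phase 2.
2. Set $p_t=p(z_t)$ and $w_t=(1-\gamma)p_t+\gamma\sum_ip_t(i)\pi_i(z_t)$.
3. Attack $I_t\sim w_t$, observe $O_t$, and set $z_{t+1}=z_t+\hat x_t$.

**Phase 2.** Let $j$ be the channel with the largest score. In the remaining slots, run the policy of Lemma 1 with $\beta=1/s$ and $\nu_i=\frac12\mathbf 1\{i=j\}+\frac1{2K}$.

---

**Theorem 1.** *For large $K$, any $1\le m\le K-1$ and any $T\ge576\,VH^{16}$, Algorithm 1 on the dyadic graph satisfies*
$$R\le290\sqrt{VT\ln L}$$
*for every oblivious assignment of rewards.*

For the proof, put $b=8VH^7$ and $D=36s\sqrt{\ln L}$. The hypotheses give
$$\eta b\le\tfrac13,\qquad 1\le\ln L\le H,\qquad \theta\le\Gamma/6 .$$
We have $0\le g'\le2\ln(1/a)=\eta_0D$. Also, both $\gamma\Gamma\ln K$ and $\eta^{-1}\ln K$ are at most $s$. Hence
$$z_i\le Y_i(z)\le(1-\gamma)z_i+\gamma\max z+s, \tag{3}$$
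$$\max z-D\le\Phi(z)\le\max z+2s. \tag{4}$$

Since $f'(0+)=-\infty$, the maximizer defining $F$ is interior. It satisfies $f'(p_i)=y_i-\mu$ for a common multiplier $\mu$. Differentiating this condition gives $\nabla F=p$ and
$$\nabla^2F\preceq{\rm diag}\big(1/f''(p_i)\big)\preceq{\rm diag}(h_i),\qquad h_i:=\min\big\{\eta p_i,\ \eta_0(a+\min(p_i,1-p_i))\big\}.$$
Writing $\delta_i$ for the $i$th unit vector, we also have
$$\nabla Y_i=(1-\gamma)\delta_i+\gamma\pi_i,\qquad \nabla^2Y_i\preceq(\gamma/\Gamma)\,{\rm diag}(\pi_i).$$
In particular, $w_t=\nabla\Phi(z_t)$.

**Lemma 2.** *In every slot played in Phase 1, each channel $i$ satisfies:*

(a) *$q_i\ge1/b$, and $q_i\ge1/(8V)$ if $p_i\le1/2$.*

(b) *$h_i/q_i\le8V\min\{\eta p_i,\ \eta_0(p_i+a)\}$.*

(c) *If $j\ne i$ and $z_j\ge z_i-\Gamma$, then $h_i/q_i\le4\eta H^8d(i,j)$.*

*Proof.* Take $j$ as in (c), and write $d(i,j)=2^k$. The Gibbs distribution on any block containing both $i$ and $j$ puts mass at least $1/(1+e)>1/4$ outside $i$. Thus $w$ gives $B_k(i)\setminus\{i\}$ mass at least $\gamma p_i/(4H)$. An attack on any channel in this set reveals $i$ with probability at least $1/(H2^k)$. Hence $q_i\ge p_i/(4H^8d(i,j))$, which proves (c).

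In Phase 1, every $i$ has such a $j$. The block $B_H=[K]$ is common to all channels, so $1-w_i\ge(1-\gamma)(1-p_i)+\gamma/(4H)$. Therefore
$$q_i\ge\frac{1-w_i}{2V}\ge\frac{1-p_i}{4V}+\frac1b\ge\frac{1-p_i+a}{4V}.$$
This proves (a), and also (b) when $p_i\le1/2$. When $p_i>1/2$, it gives $h_i/q_i\le4\eta_0V\le8\eta_0Vp_i$. Then (b) follows from $\eta_0\le\eta$. ∎

**Lemma 3.** *In every slot played in Phase 1, conditionally on the past,*
$$\mathbf E\big[\Phi(z_{t+1})-\Phi(z_t)\big]\le w_t\cdot x_t+2\sum_i\frac{h_i}{q_i}+\frac Vs .$$

*Proof.* Let $v=\hat x_t\in[0,b]^K$. Use tildes for quantities evaluated at a point between $z_t$ and $z_t+v$.

We have $0\le\tilde Y_i-Y_i\le b$. It follows that $0\le\tilde\mu-\mu\le b$, because otherwise all the probabilities would move strictly in the same direction. So $|f'(\tilde p_i)-f'(p_i)|\le b$.

Since $g'$ is increasing, $\tilde p_i\le e^{\eta b}p_i\le2p_i$. Summing this over the other channels gives $1-\tilde p_i\le2(1-p_i)$, and hence $\tilde h_i\le2h_i$. Also $\tilde\pi_i\le e^{b/\Gamma}\pi_i\le2\pi_i$. By the chain rule and Jensen's inequality,
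$$\begin{aligned}
v^\top\nabla^2\Phi(\tilde z)v&\le\sum_i\tilde h_i\big(v_i+\gamma\,\tilde\pi_i\cdot v\big)^2+\frac\gamma\Gamma\sum_{i,j}\tilde p_i\tilde\pi_i(j)v_j^2\\
&\le4\sum_ih_iv_i^2+\sum_i\Big(8\gamma^2h_i+\frac{4\gamma p_i}\Gamma\Big)\sum_j\pi_i(j)v_j^2 .
\end{aligned}$$
Now $\mathbf Ev_j^2\le1/q_j\le b$ and $\sum_ih_i\le\eta$. The second term therefore has expectation at most
$$8\gamma^2\eta b+\frac{4\gamma b}{\Gamma}=\frac{96V}{H^4s}\le\frac{2V}s.$$
Taylor's theorem completes the proof. ∎

Let $\tau$ be the first slot of Phase 2, with $\tau=T+1$ if there is none. The next lemma is the step that needs oblivious rewards.

**Lemma 4.** *For every fixed $t\le T$,*
$$\mathbf E\Big[\mathbf 1\{t<\tau\}\sum_i\frac{h_t(i)}{q_t(i)}\Big]\le41\,\eta_0V.$$

*Proof.* Put
$$G_i=\sum_{r<t}x_r(i),\qquad \zeta_i=\sum_{r<\min(t,\tau)}\big(\hat x_r(i)-x_r(i)\big).$$
On $\{t<\tau\}$, the scores are $z_i=\theta\xi_i+G_i+\zeta_i$. Let $A$ consist of $\min(K,L^{18})$ channels with the largest $G_i$. Let $S=\{i:G_i\ge\max G-\Gamma/2\}$. Both sets are deterministic.

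*Step 1: estimation errors.* We use Freedman's inequality [15]. If a martingale sum $\zeta$ has increments bounded by $b$ in absolute value and total conditional variance $W$, then
$$\Pr(|\zeta|\ge u,\ W\le v)\le2\exp\Big(-\frac{u^2}{2v+2bu/3}\Big).$$
By Lemma 2(a), each $\zeta_i$ has $W\le bT=8H^7s^2$. Hence the event $\mathcal E=\{\max_i|\zeta_i|\le\Gamma/8\}$ satisfies
$$\Pr(\mathcal E^c)\le2Ke^{-cH^3}\le1/K.$$

Call $i$ *overplayed* if $p_r(i)>1/2$ in more than $T/H^7$ slots $r<\min(t,\tau)$. Fewer than $H^7$ channels are overplayed. For every other channel, $W\le8VT+bT/H^7=16s^2$. With $u=\theta/4$ we have $2bu/3\le9s^2$, so
$$\Pr\big(|\zeta_i|\ge\theta/4,\ i\text{ is not overplayed}\big)\le2L^{-39}. \tag{5}$$

*Step 2: channels outside $A$ are rarely near the lead.* Call $i$ *active* if $t<\tau$ and $p_t(i)>K^{-2}$. Suppose $i$ is active and $j$ has the largest score. By (3),
$$(1-\gamma)(z_j-z_i)-s\le Y_j-Y_i=f'(p_j)-f'(p_i)\le2s+D.$$
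Thus every active channel satisfies
$$z_i\ge\max z-\theta/2. \tag{6}$$

Fix $i\notin A$, so that $|A|=L^{18}$. Suppose that:

- $\xi_i=0$;
- at least $H^7$ channels $j\in A$ have $\xi_j=1$;
- every $j\in A\cup\{i\}$ that is not overplayed has $|\zeta_j|<\theta/4$.

Then some $j\in A$ has $\xi_j=1$ and is not overplayed. If $t<\tau$ and $i$ is not overplayed, it follows that $z_j-z_i>\theta/2$. By (6), $i$ is not active.

The first condition fails with probability $L^{-9}$. The second fails with probability at most $4L^{-9}$, by Chebyshev's inequality for a binomial variable of mean $L^9\ge2H^7$. A union bound with (5) handles the third. Therefore
$$\Pr(i\text{ is active and not overplayed})\le6L^{-9}\qquad(i\notin A). \tag{7}$$

*Step 3: good channels have nearby good neighbors on average.* For $i\in S\setminus A$, put
$$d_i=\min\{d(i,j):j\in S,\ j\ne i\}.$$
The minimum exists because $S\cap A$ contains a maximizer of $G$. The dyadic interval of $[2^H]$ that has length $d_i/2$ and contains $i$ contains no other point of $S$. Dyadic intervals are nested or disjoint, so these intervals are pairwise disjoint. Thus
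$$\sum_{i\in S\setminus A}d_i\le2^{H+1}\le4K. \tag{8}$$

On $\mathcal E$, (6) shows that an active channel has
$$G_i\ge\max G-3\theta/2-\Gamma/4\ge\max G-\Gamma/2,$$
so it belongs to $S$. On the same event, scores within $S$ differ by at most $\Gamma/2+\Gamma/4+\theta\le\Gamma$. Lemma 2(c) therefore gives $h_i/q_i\le4\eta H^8d_i$ for every active $i\notin A$.

*Step 4: summation.* We bound four contributions.

- At most $2L^{18}=2/a$ channels are overplayed or belong to $A$. By Lemma 2(b), they contribute at most $24\eta_0V$.
- By Lemma 2(b), the inactive channels contribute at most $8\eta V/K\le8V/s$.
- On $\mathcal E^c$, the whole sum is at most $8\eta V$. This contributes at most $8V/s$ in expectation.
- On $\mathcal E$, by (7) and (8), the remaining channels contribute in expectation at most
$$4\eta H^8\cdot6L^{-9}\cdot4K=\frac{96\,mH^9}{L^9}\cdot\frac Vs\le\frac Vs .$$

Since $1/s\le\eta_0$, the total is at most $41\eta_0V$. ∎

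*Proof of Theorem 1.* Let $i^*$ be a best channel. Let $\mathcal L$ be the event that Phase 2 starts with a leader other than $i^*$. Summing Lemma 3 and applying Lemma 4 gives
$$\mathbf E\big[\Phi(z_\tau)-\Phi(z_1)\big]\le\mathbf E\sum_{t<\tau}x_t(I_t)+83s\sqrt{\ln L}.$$
By (4),
$$\Phi(z_1)\le\theta+2s,\qquad \Phi(z_\tau)\ge z_\tau(i^*)+\Gamma\mathbf 1_{\mathcal L}-D.$$
Optional stopping gives $\mathbf Ez_\tau(i^*)\ge\mathbf E\sum_{t<\tau}x_t(i^*)$. The expected regret against $i^*$ in Phase 1 is therefore at most
$$281s\sqrt{\ln L}-\Gamma\Pr(\mathcal L).$$
By Lemma 1, Phase 2 adds at most $9s+s\ln K\cdot\Pr(\mathcal L)$. Since $s\ln K\le\Gamma$, the theorem follows. ∎

**Corollary 1.** *For all $K\ge2$, $1\le m\le K-1$ and $T\ge V^3\ln K$,*
$$R^*(\mathcal G_{\rm dy},T)\le C\sqrt{VT\ln L}.$$

*Proof.* For bounded $K$, use (2). For large $K$, use Theorem 1 unless $T<576VH^{16}$. In that case $V<24H^8$, so $K<24mH^8\le L^8$, and (2) again suffices. ∎

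### C. Regret Lower Bound for Every Graph

**Theorem 2.** *Let $K\ge2$, $1\le m\le K-1$ and $T\ge V^3\ln K$. Every graph $\mathcal G$ satisfies*
$$R^*(\mathcal G,T)\ge c\sqrt{VT\ln L}.$$
*For the uniform graph, $R^*(\mathcal G,T)\ge c\sqrt{VT\ln K}$.*

The proof is in Appendix A. Together with Corollary 1, it gives our main result.

**Corollary 2.** *Under the conditions of Theorem 2,*
$$\inf_{\mathcal G}R^*(\mathcal G,T)=\Theta\Big(\sqrt{\tfrac Km\,T\ln(2m\lceil\log_2K\rceil)}\Big),$$
*with absolute constants.*

### D. Extension to Reactive Secondary Users

**Theorem 3.** *Let $K\ge2$, $1\le m\le K-1$ and $T\ge K^3\ln K$. Every graph $\mathcal G$ satisfies*
$$R^*_{\rm re}(\mathcal G,T)\ge c\sqrt{VT\ln K}.$$

The proof is in Appendix B. Its environment sees past attacks, but never the observed sets. By (2), both the uniform and the dyadic graph attain this rate.

## V. Performance Comparison

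Table II lists the orders of minimax regret for $m=1$, large $K$ and $T\ge K^3\ln K$.

**Table II. One observation per slot**

| Feedback | Oblivious regret | Reactive pseudo-regret |
|---|---|---|
| Attacked channel observed (bandit) [2] | $\sqrt{KT}$ | $\sqrt{KT}$ |
| Uniform graph of [1] | $\sqrt{KT\ln K}$ | $\sqrt{KT\ln K}$ |
| Best graph without self-loops | $\sqrt{KT\ln\ln K}$ | $\sqrt{KT\ln K}$ |

On the dyadic graph, the ratio of reactive pseudo-regret to oblivious regret is unbounded as $K$ grows. For ordinary bandits the two have the same order.

Our constants, including $K_0$, are large and have not been optimized. We do not claim that MOLA improves on the baseline at practical network sizes.

## VI. Conclusions and Future Work

For $T\ge(K/m)^3\ln K$, we determined up to constants the smallest oblivious regret available from a fixed randomized feedback graph without self-loops. With one observation per slot, it exceeds the bandit rate by a factor of order $\sqrt{\ln\ln K}$. Against reactive SUs, with $T\ge K^3\ln K$, the uniform graph is already optimal in order.

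The optimal graph for shorter horizons remains open. There, attacking a bad channel only for its observations may be worthwhile. Our lower bounds also do not cover an attacker that changes the law of the graph during play, and it would be useful to know how much a few such changes can save.

## Appendix

For bounded $K$, both lower bounds follow from the standard $\Omega(\sqrt T)$ bound. Give two channels independent fair bits and give the other channels zero. Every policy earns at most $T/2$ in expectation, while the better channel earns $T/2+\Omega(\sqrt T)$ in expectation. Some fixed realization therefore forces regret $\Omega(\sqrt T)$. From now on, $K$ is large.

### A. Proof of Theorem 2

Call $S\subseteq[K]$ *$M$-spread* if $e^3\le M\le|S|/4$ and there is $0<\sigma\le8|S|/V$ such that every $j\in S$ satisfies
$$\sum_{i\in S}P_{ji}\le\sigma,\qquad \sum_{i\in S}P_{ji}\,\mathbf 1\Big\{P_{ji}>\frac{\sigma}{2M\ln K}\Big\}\le\frac\sigma M. \tag{9}$$
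We first find such a set in every graph. We then show that attacks within it cannot concentrate observations on the promising channels.

**Lemma 5.** *Every graph has an $M$-spread set with $M\ge L^{1/8}$. The uniform graph has a $\sqrt K$-spread set.*

*Proof.* For the uniform graph, take $S=[K]$, $\sigma=m$ and $M=\sqrt K$. For any graph with $m\ge H^2$, take $S=[K]$, $\sigma=m$ and $M=m^{1/3}$, so that $L\le m^2=M^6$. In both cases, no entry exceeds the threshold in (9).

Now suppose $m<H^2$, and take $M=\sqrt H\ge L^{1/8}$. Let $r=\lfloor\ln K/(4\ln H)\rfloor$, which is at least $M$ for large $K$. For $1\le k\le r$, put
$$\rho_k=H^{-2k}\ge K^{-1/2},\qquad\sigma_k=4m\rho_k,\qquad W_k=(\sigma_k/H^2,\sigma_k].$$
The intervals $W_k$ are disjoint. By (1), some $k$ satisfies
$$\sum_{j,i}P_{ji}\mathbf 1\{P_{ji}\in W_k\}\le Km/M.$$
Fix this $k$ and drop the subscript.

Form $S_0$ by including each channel independently with probability $\rho$. Define the *load* of $j\in S_0$ as
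$$\sum_{i\in S_0}P_{ji}\big(1+M\mathbf 1\{P_{ji}\in W\}\big).$$
Because $P_{jj}=0$, the expected total load is at most $2\rho^2Km$. Delete every channel whose load exceeds $\sigma$. The expected number deleted is at most $\rho K/2$.

Some outcome therefore leaves a set $S$ with $|S|\ge\rho K/2\ge4M$. For this set, $\sigma=4m\rho\le8|S|/V$. The load bound gives the first inequality of (9). Any entry within $S$ that exceeds $\sigma/(2M\ln K)\ge\sigma/H^2$ lies in $W$, so the load bound also gives the second. ∎

**Lemma 6.** *If $\mathcal G$ has an $M$-spread set and $T\ge V^3\ln K$, then $R^*(\mathcal G,T)\ge\frac1{74}\sqrt{VT\ln M}$.*

*Proof.* Let $S$ be the set and put $n=|S|$. Fix a policy with worst-case regret $R$. Since $T/V\ge\sqrt{VT\ln M}$, we may assume $R\le T/V$. Put
$$\epsilon=\sqrt{\frac{V\ln M}{1344\,T}}\le\frac14.$$

Under $\mathbf P_0$, the channels of $S$ pay independent fair bits and all other channels pay zero. For $i\in S$, the law $\mathbf P_i$ raises the mean of channel $i$ to $1/2+\epsilon$. Let $T_i$ count attacks on $i$, and let $T_{\rm out}$ count attacks outside $S$. These laws are mixtures of oblivious assignments, so
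$$R\ge\epsilon\,\mathbf E_i[T-T_i]+\tfrac12\mathbf E_iT_{\rm out}. \tag{10}$$
The likelihood ratio of $\mathbf P_i$ to $\mathbf P_0$ on the attacker's history is
$$\lambda_i(t)=\prod_{r\le t:\ i\in O_r}\big(1+2\epsilon(2x_r(i)-1)\big).$$

*Step 1: no row concentrates on the likely channels.* We claim that, for every $t$,
$$\mathbf E_0\max_{j\in S}\sum_{i\in S}P_{ji}\min\{\lambda_i(t),M\}\le5\sigma. \tag{11}$$
Fix $j\in S$. Call $i\in S$ *light* if $P_{ji}\le\sigma/(2M\ln K)$. For light $i$, put $\alpha_i=2P_{ji}\ln K/\sigma\le1/M$.

Given the past, $I_t$ and $O_t$, the new likelihood factors are independent with mean one under $\mathbf P_0$. Hence $\prod_{i\text{ light}}(1+2\alpha_i\lambda_i(t))$ is a martingale. Its mean is at most $\exp(2\sum_i\alpha_i)\le K^4$.

Since $e^u\le1+2u$ on $[0,1]$, this product is at least $\exp(\sum_i\alpha_i\min\{\lambda_i(t),M\})$. By Markov's inequality, the light channels contribute more than $3\sigma$ to row $j$ of (11) with probability at most $K^{-2}$. By (9), the other channels contribute at most $\sigma$.

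The maximum in (11) thus exceeds $4\sigma$ with probability at most $1/K$. It never exceeds $M\sigma\le K\sigma$. This proves (11).

*Step 2: the good channel is seldom observed.* Let $\tau_i=\inf\{t:\lambda_i(t)>M\}$. Let $N_i$ count the observations of $i$ through slot $\min(T,\tau_i)$. Changing measure in the slots with $I_t\in S$ gives
$$\mathbf E_iN_i\le\sum_{t=1}^T\mathbf E_0\big[\lambda_i(t-1)\mathbf 1\{\tau_i\ge t,\ I_t\in S\}P_{I_ti}\big]+\mathbf E_iT_{\rm out}.$$
By (10) and (11),
$$\frac1n\sum_{i\in S}\mathbf E_iN_i\le\frac{5\sigma T}n+2R\le\frac{42T}V. \tag{12}$$

*Step 3: the good channel is seldom attacked.* Write $\Lambda_i=\lambda_i(\min(T,\tau_i))$. The relative entropy of ${\rm Bernoulli}(1/2+\epsilon)$ from a fair bit is at most $4\epsilon^2$. Hence $\mathbf E_i\ln\Lambda_i\le4\epsilon^2\mathbf E_iN_i$. The negative part satisfies
$$\mathbf E_i(\ln\Lambda_i)_-=\mathbf E_0[\Lambda_i(\ln\Lambda_i)_-]\le1/e.$$
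Therefore $\mathbf P_i(\tau_i\le T)\ln M\le4\epsilon^2\mathbf E_iN_i+1/e$. By (12),
$$\frac1n\sum_{i\in S}\mathbf P_i(\tau_i\le T)\le\frac18+\frac1{3e}<\frac14.$$
Another change of measure gives $\mathbf E_iT_i\le T\,\mathbf P_i(\tau_i\le T)+M\,\mathbf E_0T_i$. The average of $\mathbf E_iT_i$ is thus at most $T/4+MT/n\le T/2$. Now (10) yields $R\ge\epsilon T/2$, as required. ∎

Lemmas 5 and 6 prove Theorem 2. ∎

### B. Proof of Theorem 3

Fix a policy, and put
$$\alpha=\frac1{512},\qquad r=\Big\lfloor\frac{\ln K}{2\ln512}\Big\rfloor,\qquad n=\lfloor T/r\rfloor\ge K^3,\qquad\epsilon=\frac1{130}\sqrt{\frac Vn}.$$
For $k\le r$, write $K_k=\alpha^kK\ge\sqrt K$.

*Construction.* Draw $i^*$ uniformly from $S_0=[K]$. Form $S_{k+1}$ by keeping $i^*$ and keeping each other member of $S_k$ independently with probability $\alpha$.

There are $r$ stages of $n$ slots each, numbered $0,\dots,r-1$. Any remaining slots pay zero. Channel $j$ is *open* in stage $k$ if
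$$j\in S_k\quad\text{and}\quad\sum_{i\in S_k}P_{ji}\le8\alpha^km.$$
All other channels are *closed* and pay zero. Open channels pay conditionally independent Bernoulli rewards of mean $1/2$. Those in $S_{k+1}$ have a bonus $\epsilon$ added to the mean, until it is withdrawn.

Within a stage, the *exposure* of $i$ is the sum of $P_{I_ti}$ over the attacks made so far on open channels. Channel $i$ becomes *flagged* once it has been attacked at least $16n/K_k$ times in the stage, or its exposure reaches $128n/V$. Its bonus is then withdrawn for the rest of the stage. All bonuses of the stage are withdrawn once the stage has seen at least $n/V$ attacks on closed channels.

*Step 1: $i^*$ is usually open.* Let $\mathcal O$ be the event that $i^*$ is open in every stage. Since $P_{i^*i^*}=0$, the sequence $\alpha^{-k}\sum_{i\in S_k}P_{i^*i}$ is a nonnegative martingale given $i^*$. It starts at a value of at most $m$. The maximal inequality gives $\Pr(\mathcal O^c)\le1/8$.

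*Step 2: $i^*$ is seldom flagged.* In stage $k$, the total exposure of $S_k$ is at most $8\alpha^kmn$. Hence at most $K_k/16+K_k/16=K_k/8$ members of $S_k$ are flagged.

Consider a comparison experiment that ends after stage $k$, in which $i^*$ also enters $S_{k+1}$ only with probability $\alpha$. Given $S_0,\dots,S_k$, the channel $i^*$ is uniform on $S_k$. In the comparison experiment it is also conditionally independent of the entire play. Since $|S_k|-1$ is binomial with parameters $K-1$ and $\alpha^k$, we have $\mathbf E[1/|S_k|]\le1/K_k$. So $i^*$ is flagged there with probability at most $1/8$.

Now condition on $i^*$, on $S_0,\dots,S_k$ and on $S_{k+1}\setminus\{i^*\}$. Compare the attacker's histories through stage $k$ with and without $i^*\in S_{k+1}$. The expected number of observations of $i^*$ while its bonus is in force is at most
$$128n/V+n/V+1\le130n/V.$$
By the chain rule, the relative entropy between the two laws is at most $520\epsilon^2n/V$. By Pinsker's inequality, their total variation distance is at most $\sqrt{260}/130<1/8$. In the actual experiment, $i^*$ is therefore flagged in stage $k$ with probability at most $1/4$.

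*Step 3: regret in one stage.* Let $\Delta_k$ be the sum, over stage $k$, of the mean reward of $i^*$ minus that of $I_t$. Let $u$ count the attacks on closed channels. On $\mathcal O$,
$$\Delta_k=u/2+(\text{total bonus of }i^*)-(\text{total bonus collected by the attacker}).$$
If $i^*$ is not flagged, the first two terms sum to at least $\epsilon n$. Indeed, either its bonus lasts for the whole stage, or $u/2\ge n/(2V)\ge\epsilon n$, where we used $n\ge V^3$.

The attacker collects at most $\epsilon|S_{k+1}|\lceil16n/K_k\rceil$ in bonuses. Since $\mathbf E|S_{k+1}|\le2\alpha K_k$, this has expectation at most $64\alpha\epsilon n=\epsilon n/8$. Consequently,
$$\mathbf E[\mathbf 1_{\mathcal O}\Delta_k]\ge\epsilon n\Big(1-\frac18-\frac14-\frac18\Big)=\frac{\epsilon n}2 .$$

Sum over the stages. The event $\mathcal O$ depends only on $(i^*,S_0,\dots,S_r)$, which is drawn before play begins. Some fixed realization therefore defines a reactive environment in which the expected regret against the fixed channel $i^*$ is at least
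$$\frac{r\epsilon n}2=\frac{r\sqrt{Vn}}{260}\ge c\sqrt{VT\ln K}.$$
This proves Theorem 3. ∎
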